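# A Short Proof of Weak Convergence for an Inertial Relaxed CQ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the weak convergence theorem of Kitkuan and Muangchoo for their inertial relaxed CQ algorithm in real Hilbert spaces. The assumptions are those stated or used in their paper: the problem is solvable, the constraint functions are convex and lower semicontinuous with subdifferentials bounded on bounded sets, the relaxed sets are outer approximations, the stepsize factors stay away from 0 and 4, and the inertial parameters stay away from 1 and satisfy a summability condition. One lemma covers both gradient steps and the projection. A change of variable then absorbs the inertia, and convergence follows from a single decreasing sequence.

**MSC:** 47H09; 47J25

**Keywords:** split feasibility problem; relaxed CQ algorithm; inertial algorithm; weak convergence

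## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\mathcal S=\{u\in C: Au\in Q\}.$$

Byrne [2] solved it with the CQ iteration

$$u_{n+1}=P_C\big(u_n-\lambda A^*(I-P_Q)Au_n\big),\qquad 0<\lambda<2\|A\|^{-2}.$$

For sublevel sets $C=\{u:c(u)\le0\}$ and $Q=\{v:q(v)\le0\}$ of convex functions, Yang [3] replaced $C$ and $Q$ by half-spaces. López et al. [4] gave a stepsize that does not involve $\|A\|$.

Yu, Zhan and Wang [5] and Wang and Yu [6] used balls in place of the half-spaces. For a point $w_n$, subgradients $\zeta_n\in\partial c(w_n)$ and $\eta_n\in\partial q(Aw_n)$, and constants $\alpha,\beta\ge0$, the relaxed sets are

$$\begin{aligned}
\widetilde C_n&=\{u: c(w_n)+\langle\zeta_n,u-w_n\rangle+\tfrac\alpha2\|u-w_n\|^2\le0\},\\
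\widetilde Q_n&=\{v: q(Aw_n)+\langle\eta_n,v-Aw_n\rangle+\tfrac\beta2\|v-Aw_n\|^2\le0\}.
\end{aligned}\tag{1.1}$$

Kitkuan and Muangchoo [7] combined these sets with inertia and two successive gradient steps (for the latter, see also [8]). Their formula (1.8) prints $v-w_n$ for $v-Aw_n$ in the last term. Their main result, Theorem 3.5, asserts weak convergence to a point of $\mathcal S$. Its proof takes four lemmas and twenty-nine numbered formulas, and it invokes the lemma of Alvarez and Attouch [9] on second-order difference inequalities.

That proof also needs repair. Formulas (3.20) and (3.26) of [7] let the stepsizes tend to zero, although the nonzero stepsizes are bounded away from zero. Formula (3.22) asserts that $\|u_n-u^*\|\to0$ for an arbitrary $u^*\in\mathcal S$.

We know of no later proof of this particular theorem, but one can be assembled from general theory. One would adapt the results on extrapolated Landweber operators, products of strongly quasi-nonexpansive operators and weak regularity in Cegielski, Reich and Zalas [10] to the sets (1.1). One would then apply an inertial fixed point theorem such as that of Combettes and Glaudin [11], which again relies on a second-order difference inequality.

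The proof below needs neither this operator theory nor a second-order inequality. It rests on two observations.

- The projection is itself a self-adaptive gradient step, with the identity in place of $A$. One computation therefore handles all three moves that follow the inertial step.
- Let $x_n$ be the point that the iterates would approach if only inertia acted from time $n$ on. The squared distance from $x_n$ to any solution decreases, up to a summable error.

Both have precedents. The descent inequality in Lemma 3.1 is the known strong quasi-nonexpansiveness of the extrapolated Landweber step [4, 10]. The point $x_n$ is the auxiliary point used to analyse the accelerated methods of Nesterov [12] and of Beck and Teboulle [13], with the weights that Attouch and Cabot [14] use for general inertial parameters. The last lines of the proof are Opial's argument [15]. Our contribution is to combine these ideas into a direct proof that quotes only the textbook facts of Section 2.

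## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence.

**Lemma 2.1.** [16] *In a real Hilbert space:*

(i) *$\langle x-P_Kx,\,P_Kx-y\rangle\ge0$ for every $x$ and every $y\in K$;*

(ii) *if $f$ is convex and lower semicontinuous and $v_n\rightharpoonup v$, then $f(v)\le\liminf_n f(v_n)$;*

(iii) *every bounded sequence has a weak cluster point, and converges weakly if it has only one.*

Expanding the squares shows that, for vectors $a,b$ and $\rho\in\mathbb R$,

$$\|(1+\rho)a-\rho b\|^2=(1+\rho)\|a\|^2-\rho\|b\|^2+\rho(1+\rho)\|a-b\|^2.\tag{2.1}$$

## 3. Main Results

We work under the following assumptions.

**(A1)** $\mathcal S\neq\emptyset$.

**(A2)** The functions $c$ and $q$ are proper, convex and lower semicontinuous. The subgradients in (1.1) exist, and $\partial c$ and $\partial q$ are bounded on bounded sets.

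**(A3)** $z\in\widetilde C_n$ and $Az\in\widetilde Q_n$ for all $z\in\mathcal S$ and $n\ge1$.

By the subgradient inequality, (A3) is automatic when $\alpha=\beta=0$, and more generally when $c$ and $q$ are strongly convex with moduli $\alpha$ and $\beta$. Remark 3.3 shows where [7] uses these assumptions.

The sets (1.1) are closed and convex, and they are nonempty by (A1) and (A3). Put

$$h_n(u)=\tfrac12\|(I-P_{\widetilde Q_n})Au\|^2,\qquad \nabla h_n(u)=A^*(I-P_{\widetilde Q_n})Au.$$

---

**Algorithm 1** [7]. Choose $u_0,u_1\in H_1$. For $n\ge1$, choose $\theta_n\ge0$ and $\tau_n\in(0,4)$, and compute

$$\begin{cases}
w_n=u_n+\theta_n(u_n-u_{n-1}),\\
s_n=w_n-\lambda_n\nabla h_n(w_n),\\
y_n=s_n-\delta_n\nabla h_n(s_n),\\
u_{n+1}=P_{\widetilde C_n}y_n,
\end{cases}
\qquad
\lambda_n=\frac{\tau_nh_n(w_n)}{\|\nabla h_n(w_n)\|^2},\quad
\delta_n=\frac{\tau_nh_n(s_n)}{\|\nabla h_n(s_n)\|^2}.$$

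A stepsize whose denominator vanishes is taken to be $0$.

---

**Lemma 3.1.** *Let $B$ be a bounded linear operator between real Hilbert spaces, let $K$ be closed and convex with $Bz\in K$, and let $\tau>0$. Given $x$, put*

$$r=Bx-P_KBx,\qquad x^+=x-\lambda B^*r,\qquad \lambda=\frac{\tau\|r\|^2}{2\|B^*r\|^2},$$

*with $\lambda=0$ if $B^*r=0$. Then*

(i) $\|x^+-z\|^2+\left(\frac4\tau-1\right)\|x-x^+\|^2\le\|x-z\|^2$;

(ii) $\tau\|r\|\le2\|B\|\,\|x-x^+\|$.

*Proof.* By Lemma 2.1(i),

$$\langle B^*r,x-z\rangle=\|r\|^2+\langle r,P_KBx-Bz\rangle\ge\|r\|^2.$$

If $B^*r=0$, this forces $r=0$, and both claims are trivial. Otherwise $d=x-x^+=\lambda B^*r$ satisfies

$$\|d\|^2=\tfrac\tau2\lambda\|r\|^2\le\tfrac\tau2\langle d,x-z\rangle,
\qquad
\tfrac\tau2\|r\|^2=\|d\|\,\|B^*r\|\le\|d\|\,\|B\|\,\|r\|.$$

Inserting the first inequality into $\|x^+-z\|^2=\|x-z\|^2-2\langle d,x-z\rangle+\|d\|^2$ gives (i). Dividing the second by $\|r\|$ gives (ii). ■

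**Theorem 3.2** ([7, Theorem 3.5]). *Assume (A1)–(A3), and suppose that*

$$0\le\theta_n\le\theta<1,\qquad \inf_n\tau_n(4-\tau_n)>0,\qquad \sum_{n=1}^\infty\theta_n\|u_n-u_{n-1}\|^2<\infty.$$

*Then the iterates $u_n$ of Algorithm 1 converge weakly to a point of $\mathcal S$.*

*Proof.* Fix $z\in\mathcal S$. Since $\tau_n$ stays away from $0$ and $4$, there is $\kappa\in(0,1]$ with $\tau_n\ge\kappa$ and $4/\tau_n-1\ge\kappa$ for all $n$.

The moves $w_n\mapsto s_n$ and $s_n\mapsto y_n$ are the step of Lemma 3.1 with $(B,K,\tau)=(A,\widetilde Q_n,\tau_n)$. The move $y_n\mapsto u_{n+1}$ is the same step with $(I,\widetilde C_n,2)$. Adding the three instances of Lemma 3.1(i) gives

$$\|u_{n+1}-z\|^2-\|w_n-z\|^2\le-\kappa D_n,\tag{3.1}$$

where $D_n=\|w_n-s_n\|^2+\|s_n-y_n\|^2+\|y_n-u_{n+1}\|^2$.

*A decreasing sequence.* Define

$$\rho_n=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots,
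\qquad x_n=u_n+\rho_n(u_n-u_{n-1}).$$

Since $\theta_n\le\rho_n\le\theta_n/(1-\theta)$, the numbers $e_n=\rho_n(1+\rho_n)\|u_n-u_{n-1}\|^2$ are summable, and

$$\|w_n-u_n\|\le\|x_n-u_n\|\le\sqrt{e_n}\to0.\tag{3.2}$$

Write $\rho=\rho_{n+1}$. Then $\rho_n=(1+\rho)\theta_n$, so

$$x_n=(1+\rho)w_n-\rho u_n,\qquad x_{n+1}=(1+\rho)u_{n+1}-\rho u_n.$$

Apply (2.1) to $x_{n+1}-z$ and to $x_n-z$, and subtract. The terms $\rho\|u_n-z\|^2$ cancel, and (3.1) gives

$$\begin{aligned}
\|x_{n+1}-z\|^2-\|x_n-z\|^2
&=(1+\rho)\big(\|u_{n+1}-z\|^2-\|w_n-z\|^2\big)+e_{n+1}-\rho(1+\rho)\|w_n-u_n\|^2\\
&\le-\kappa D_n+e_{n+1}.
\end{aligned}$$

Thus the nonnegative sequence $\|x_n-z\|^2+\sum_{k>n}e_k$ drops by at least $\kappa D_n$ at step $n$. Hence $D_n\to0$, and $\|x_n-z\|$ converges for every $z\in\mathcal S$. In particular $\{x_n\}$ is bounded. By (3.2) and (A2), so are $\{w_n\}$, $\{\zeta_n\}$ and $\{\eta_n\}$.

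*The limit.* Since $u_{n+1}\in\widetilde C_n$ and $P_{\widetilde Q_n}Aw_n\in\widetilde Q_n$, definition (1.1) and Lemma 3.1(ii) give

$$\begin{aligned}
c(w_n)&\le\|\zeta_n\|\,\|w_n-u_{n+1}\|\le3\|\zeta_n\|\sqrt{D_n}\to0,\\
q(Aw_n)&\le\|\eta_n\|\,\|Aw_n-P_{\widetilde Q_n}Aw_n\|\le\tfrac2\kappa\|A\|\,\|\eta_n\|\sqrt{D_n}\to0.
\end{aligned}$$

If $x_{n_i}\rightharpoonup p$, then $w_{n_i}\rightharpoonup p$ by (3.2), and so $Aw_{n_i}\rightharpoonup Ap$. Lemma 2.1(ii) yields $c(p)\le0$ and $q(Ap)\le0$, that is, $p\in\mathcal S$. Consequently, for any two weak cluster points $p,p'$ of $\{x_n\}$, the sequence

$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Taking its limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. By Lemma 2.1(iii), $x_n\rightharpoonup p\in\mathcal S$, and by (3.2), $u_n\rightharpoonup p$. ■

**Remark 3.3.** Theorem 3.2 assumes nothing beyond what [7] uses. Assumption (A1) is stated there. Three other hypotheses enter only through the proofs there, and none of them can simply be omitted. In the examples below, $A=I$, $q\equiv-1$, $\beta=0$ and $\tau_n=2$, so that $u_{n+1}=P_{\widetilde C_n}w_n$.

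(a) The algorithm in [7] is printed with $\theta_n\in[0,\theta)$ and $\theta>0$, but the proof applies Lemma 2.6 of that paper, which requires $\theta<1$. For $\theta=1$ the assertion is false. On $\mathbb R$, take $c\equiv-1$, $\alpha=0$, $u_0=0$, $u_1=1$ and $\theta_n=n/(n+1)$. Then $u_n-u_{n-1}=1/n$, so the summability condition holds while $u_n\to\infty$.

(b) Assumption (A2) is used in the proof of [7, Lemma 3.4]. Properness and convexity alone do not suffice. On $\mathbb R^2$, let $c(a,b)$ equal $a^2$ for $a>0$, $b^2$ for $a=0$, and $+\infty$ for $a<0$. This function is proper and convex, and $C=\{0\}$. With $\alpha=0$, $\theta_n=0$ and $u_1=(1,1)$, we get $u_n=(2^{1-n},1)\to(0,1)\notin C$.

(c) Assumption (A3) is used in formulas (3.7) and (3.10) of [7]. Without it the algorithm may be undefined. On $\mathbb R$, the choices $c(u)=u$, $\alpha=1$ and $w_1=1$ give $\widetilde C_1=\emptyset$.

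**Remark 3.4.** The bound $\theta_n\le\theta<1$ and the summability condition served only to make every $\rho_n$ finite and $\sum_n e_n$ convergent. With the other hypotheses unchanged, the proof therefore covers any $\theta_n\ge0$ having these two properties. Related weighted conditions appear in [11].

## 4. Application

In sparse signal recovery one is given $A\in\mathbb R^{M\times N}$, data $b\in\mathbb R^M$, a radius $t>0$ and a noise level $\sigma\ge0$. One seeks $u$ such that

$$\|u\|_1\le t,\qquad\|Au-b\|\le\sigma.\tag{4.1}$$

The SFP considered in [7] is the case $\sigma=0$. Take $c(u)=\|u\|_1-t$ with $\alpha=0$, and $q(v)=\frac12(\|v-b\|^2-\sigma^2)$ with $\beta=1$. Then $C\subset\widetilde C_n$ and $\widetilde Q_n=Q$, and both (A2) and (A3) hold. Fix $\theta\in[0,1)$ and choose

$$\tau_n=2,\qquad\theta_n=\frac{\theta}{1+n^2\|u_n-u_{n-1}\|^2},$$

so that $\theta_n\|u_n-u_{n-1}\|^2\le n^{-2}$. If (4.1) is solvable, Theorem 3.2 shows that $u_n$ converges to a solution, and the convergence is in norm because the dimension is finite. It does not matter that $\theta_n$ depends on the iterates, since $\rho_n$ and $x_n$ occur only in the analysis of a given run.

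## 5. Conclusions

Under the hypotheses used in [7], weak convergence of the inertial relaxed CQ algorithm follows from one estimate, applied three times, and one change of variable. The argument treats balls and half-spaces together in arbitrary real Hilbert spaces. It needs no Lipschitz estimate for $\nabla h_n$, no limit of the stepsizes and no lemma on second-order recursions.
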